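# Exact Distance from Submodularity and Exact Greedy Ratios for Homogeneous Service Placement in Multi-cell Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge networks must decide which services to store at each base station and where to route each request. When cells overlap and base stations are congested, the number of served requests need not be a submodular function of the placement. For homogeneous (unit-sized) requirements, Poularakis et al. showed that this function is δ-approximately submodular with $\delta=1-1/\kappa$, where κ is the congestion. They deduced a guarantee for greedy placement that decays with the total storage. We determine how far both results can be improved in that setting. Suppose that each user is covered by at most Δ base stations, each base station stores at most $R$ services, and $k=\min\{\kappa,R\}$. For $k,\Delta>1$, the optimal worst-case value of δ over storage-feasible placements is

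$$\frac{(k-1)(\Delta-1)}{(k+1)(\Delta+1)-4}.$$

This value can be arbitrarily close to 1. Nevertheless, greedy placement with optimal routing has worst-case ratio exactly 1/2 for the number of served requests. When one placement must serve a random demand, the ratio is exactly 1/3.

## I. Introduction

### A. Motivation

In Mobile Edge Computing, a base station (BS) can serve a request only if it stores the requested service and has computation and bandwidth to spare. In dense deployments a user is within range of several BSs, so the placement decisions of different BSs interact. Poularakis, Llorca, Tulino, Taylor and Tassiulas [1] formalized this as the joint service placement and request routing (JSPRR) problem.

The usual tool for placement problems is *submodularity*, under which the Greedy algorithm attains half of the optimum [2]. For homogeneous requirements, [1] identifies three cases where this tool applies: non-overlapping cells, uncongested BSs, and unit storage. It then shows that the general objective is not submodular, but is *δ-approximately submodular* with $\delta=1-1/\kappa$. Here κ is the largest ratio of demand to capacity at a BS. By a theorem of Horel and Singer [3], Greedy therefore achieves the ratio

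$$\frac12\cdot\frac{1-\delta}{1+\delta}\cdot\frac{1}{1+K\delta/(1-\delta)},\tag{1}$$

where $K$ is the total storage of the network. For fixed $\delta>0$, this is $O(1/K)$.

To our knowledge, neither step has been shown tight or improved. In related models, He et al. [4] and Farhadi et al. [5] prove constant greedy ratios under conditions that restore submodularity. Pasteris et al. [6] show that Greedy can be arbitrarily bad when storage sizes differ. Böhm et al. [7] study the distance from submodularity of several optimization problems and find no gap for bipartite matching. Their variable is the set of requests, whereas a placement controls the set of usable links.

This leaves three questions:

- *How close is the JSPRR objective to the best submodular substitute?*
- *Does Greedy really deteriorate as congestion and storage grow?*
- *What changes if the demand is not known when services are placed?*

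### B. Methodology and Contributions

We answer these questions for homogeneous requirements, the setting in which [1] derives (1). All ratios refer to the number of served requests. Our lower bounds are explicit examples and need no complexity assumption.

1. We find the exact worst-case δ, over storage-feasible placements, as a function of congestion, overlap and storage. It vanishes precisely in the three special cases of [1]. The lower bound holds against every submodular function, monotone or not.
2. We show that the best bound in terms of congestion alone is $(\kappa-1)/(\kappa+1)$. This remains so for identical BSs with unit-disk cells.
3. We prove that Greedy always serves at least half as many requests as the linear relaxation of JSPRR. Thus (1) can be replaced by 1/2, and by no larger constant.
4. We prove that under random demand the ratio of Greedy is exactly 1/3. The matching example has unit computation capacities and congestion 3.

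These results concern the objective function and the Greedy algorithm. For known demand, the separable assignment method of Fleischer et al. [8] gives the better ratio $1-1/e-\varepsilon$ by solving a configuration linear program.

Section II gives the model. Section III determines the distance from submodularity, and Section IV analyzes Greedy. Section V treats random demand and unequal computation requirements. Section VI compares the bounds numerically, and Section VII concludes.

## II. Model and Problem Definition

There are a set $\mathcal N$ of BSs, a set $\mathcal U$ of users and a library $\mathcal S$ of $S$ services. User $u$ requests service $s_u$ and is covered by the BSs in $\mathcal N_u$. Each service takes one unit of storage. Each request takes one unit of computation, of uplink bandwidth and of downlink bandwidth.

BS $n$ can store $R_n\le S$ services and serve $C_n$ requests, where $C_n$ is the smallest of its computation and bandwidth capacities. Both numbers are positive integers. We write $K=\sum_n R_n$ and $C(T)=\sum_{n\in T}C_n$.

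A *placement* is a subset $E$ of the ground set $\mathcal G=\mathcal N\times\mathcal S$. It is *feasible* if it has at most $R_n$ elements at each BS $n$. The link between $u$ and $n$ is *open* if $n\in\mathcal N_u$ and $(n,s_u)\in E$. A *routing* assigns some of the users to BSs along open links, with at most $C_n$ users at BS $n$. The other users go to the cloud.

Let $f(E)$ be the largest number of users that a routing serves. JSPRR asks for a feasible placement maximizing $f$. By the max-flow min-cut theorem,

$$f(E)=\min\{\,C(T)+|W|\,\},\tag{2}$$

where the minimum is over all $T\subseteq\mathcal N$ and $W\subseteq\mathcal U$ such that every open link has an end in $T\cup W$.

Let $d_{ns}$ be the number of users covered by $n$ that request $s$. Let $\Phi_n$ be the sum of the $R_n$ largest values $d_{ns}$. The *congestion* of an instance is $\max\{1,\max_n\Phi_n/C_n\}$, and its *overlap* is $\max_u|\mathcal N_u|$. A *$(\kappa,\Delta,R)$-instance* has congestion at most κ, overlap at most Δ, and $R_n\le R$ for all $n$. Throughout, $k=\min\{\kappa,R\}$.

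A function $F:2^{\mathcal G}\to\mathbb R$ is *submodular* if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$.

**Definition 1.** The *gap* of an instance is the infimum of all $\rho\ge1$ for which some submodular $F$ satisfies

$$f(E)\le F(E)\le\rho f(E)\quad\text{for every feasible }E.\tag{3}$$

After rescaling $F$, condition (3) becomes $(1-\delta)F\le f\le(1+\delta)F$ with

$$\delta=\frac{\rho-1}{\rho+1}.\tag{4}$$

In [1], these inequalities are required on all subsets of $\mathcal G$. That is the case $R_n=S$ of Definition 1. The examples of Section III have $R_n=S$, so they are lower bounds under both conventions. Note that (3) forces $F(\emptyset)=0$.

## III. Distance from Submodularity

For $k,\Delta>1$, define

$$\rho^*=1+\frac{(k-1)(\Delta-1)}{k+\Delta-2},\qquad \delta^*=\frac{\rho^*-1}{\rho^*+1}=\frac{(k-1)(\Delta-1)}{(k+1)(\Delta+1)-4}.$$

If $k=1$ or $\Delta=1$, set $\rho^*=1$ and $\delta^*=0$. We will show that $\rho^*$ is the worst-case gap. We begin with two functions that are exact in the special cases.

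### A. Special cases: Two submodular relaxations

The first function gives every service its own copy of each BS. The second gives every BS its own copy of each user:

$$F_1(E)=\sum_{s}f\big(E\cap(\mathcal N\times\{s\})\big),\qquad F_2(E)=\sum_n\min\Big\{C_n,\sum_{s:(n,s)\in E}d_{ns}\Big\}.$$

**Lemma 1.** *The functions $F_1$ and $F_2$ are monotone and submodular, and both are at least $f$.*

*Proof.* Monotonicity is clear. Splitting an optimal routing by service gives $f\le F_1$, and splitting it by BS gives $f\le F_2$. Each term of $F_2$ is a concave function of a nonnegative additive function, so it is submodular.

Each term of $F_1$ is a maximum flow viewed as a function of its set of sinks, which is known to be submodular [9]. To see this directly, fix $s$ and let $\Gamma(Y)$ be the set of users of $s$ covered by the BSs in $Y$. If $X$ is the set of BSs storing $s$, then by (2) the term equals

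$$\min_{Y\subseteq X}\{C(X)-C(Y)+|\Gamma(Y)|\}.$$

If $Y$ and $Y'$ are minimizers for $X$ and $X'$, then $Y\cup Y'$ and $Y\cap Y'$ are candidates for $X\cup X'$ and $X\cap X'$. The claim follows because $C$ is additive and $|\Gamma|$ is submodular. ∎

**Lemma 2.** *Let $E$ be feasible in a $(\kappa,\Delta,R)$-instance, and let $(T,W)$ attain the minimum in (2). Then*

$$F_1(E)\le k\,C(T)+|W|,\qquad F_2(E)\le C(T)+\Delta|W|.$$

*Proof.* Every user counted in $F_1(E)$ is counted once, and it either lies in $W$ or is assigned to a BS in $T$. Over all services, BS $n$ receives at most

$$\sum_{s:(n,s)\in E}\min\{C_n,d_{ns}\}\le\min\{R_nC_n,\Phi_n\}\le kC_n$$

users. This proves the first bound.

In $F_2(E)$, the BSs in $T$ contribute at most $C(T)$. The other BSs have open links only to users in $W$, and each such user is counted at most Δ times. ∎

On feasible placements, therefore, $f=F_2$ if $\Delta=1$, and $f=F_1$ if $\kappa=1$ or $R=1$. These are the three special cases of [1].

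### B. General case: Upper bound

The two relaxations err on different parts of the minimum cut, so we average them. The idea is analogous to Stinson's decomposition method for secret sharing [10].

**Theorem 1.** *Every $(\kappa,\Delta,R)$-instance has gap at most $\rho^*$. The function $F$ can be chosen monotone and computable in polynomial time.*

*Proof.* We may assume $k,\Delta>1$. Set

$$F=\lambda F_1+(1-\lambda)F_2,\qquad\lambda=\frac{\Delta-1}{k+\Delta-2}.$$

By Lemma 1, $F$ is monotone, submodular and at least $f$. It is computed by $S$ maximum flows. For feasible $E$, Lemma 2 gives

$$F(E)\le\big(1+\lambda(k-1)\big)C(T)+\big(1+(1-\lambda)(\Delta-1)\big)|W|.$$

Both coefficients equal $\rho^*$, so $F(E)\le\rho^*f(E)$. ∎

### C. General case: Matching lower bound

Next, we show that no submodular function improves on this average in the worst case. We arrange BSs and users on a cube and apply submodularity one dimension at a time. Csirmaz [11] used such an induction over a cube to bound share sizes in secret sharing.

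**Theorem 2.** *For every rational $\kappa>1$ and all integers $\Delta,R\ge2$, there is a $(\kappa,\Delta,R)$-instance with $R_n=S=\lceil k\rceil$ for all $n$ whose gap is exactly $\rho^*$.*

*Proof.* Let $D=\Delta-1$ and $q=\lceil k\rceil-1$. Choose a positive integer $C$ such that $a=(k-1)C$ is an integer. Write $a=w_1+\dots+w_q$ with integers $1\le w_j\le C$. The services are $0,1,\dots,q$, and every BS can store all of them.

Let $Z=\{0,1\}^{[D]\times[q]}$, where $[D]=\{1,\dots,D\}$. Write $z^{ij}$ for the vector $z$ with coordinate $(i,j)$ flipped. For each $z\in Z$ we create the following.

- For each $i\in[D]$, there is a *core BS* $n_{i,z}$ of capacity $C$. It has $C$ private users, who request service 0.
- For each $j\in[q]$, there is a *group* $g_{j,z}$ of $w_j$ users, who request service $j$. The group is covered by the $D$ core BSs $n_{i,z^{ij}}$, $i\in[D]$. It is also covered by a *spare BS* of capacity $w_j$ that covers nobody else.

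Each core BS covers exactly one group for each $j\in[q]$, and hence $C+a=kC$ users in total. The congestion is thus $k\le\kappa$, the overlap is Δ, and $S=\lceil k\rceil\le R$.

Form a graph whose vertices are the core BSs and the groups. Join $n_{i,z}$ to $g_{j,z^{ij}}$ by an edge of *type* $(i,j)$, and identify this edge with the element $(n_{i,z},j)\in\mathcal G$. Each vertex also has one *private element*. For a core BS, it places service 0 at that BS. For a group, it places the group's service at its spare BS.

For a vertex set $X$, let $\mathrm{St}(X)\subseteq\mathcal G$ consist of the private elements of $X$ and all edges touching $X$. Then:

(a) $f(\mathrm{St}(\{n_{i,z}\}))=C$ and $f(\mathrm{St}(\{g_{j,z}\}))=w_j$. These values sum to $|Z|(DC+a)$ over all vertices.

(b) If $V$ is the set of all vertices, then $f(\mathrm{St}(V))=|Z|(DC+a)$, because the private elements suffice to serve every user.

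(c) If $M$ is a set of edges of a single type $(i,j)$, then $f(M)=w_j|M|$, because these edges are vertex-disjoint and $w_j\le C$.

Let $F$ be submodular and satisfy (3). For disjoint vertex sets $X$ and $Y$, the intersection $\mathrm{St}(X)\cap\mathrm{St}(Y)$ is the set $M(X,Y)$ of edges between them. Hence

$$F(\mathrm{St}(X))+F(\mathrm{St}(Y))\ge F(\mathrm{St}(X\cup Y))+f(M(X,Y)).\tag{5}$$

We start from single vertices and merge sets until only $V$ remains. First, we merge the vertices that have the same $z$. No edges run between them. Then we process the coordinates in a fixed order, keeping two vertices in the same set exactly when their vectors agree on all unprocessed coordinates.

Processing coordinate $(i,j)$ merges the current sets in pairs. Two paired sets differ in that coordinate, so all edges between them have type $(i,j)$. Every edge of this type lies between exactly one such pair. There are $|Z|$ of these edges, so by (c) the last terms of (5) add up to $|Z|w_j$ for this coordinate. Over all coordinates they add up to $|Z|Da$.

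Summing (5) over all merges gives

$$\rho\,|Z|(DC+a)\ \ge\ \sum_{v\in V}F(\mathrm{St}(\{v\}))\ \ge\ |Z|(DC+a)+|Z|Da,$$

where the first inequality uses (a) and (3), and the second uses (b) and (3). Therefore

$$\rho\ge1+\frac{Da}{DC+a}=1+\frac{(\Delta-1)(k-1)}{\Delta+k-2}=\rho^*.$$

Theorem 1 gives equality. ∎

By continuity, $\rho^*$ is also the supremum of the gaps when κ is irrational. Hence $\delta^*$ is the optimal worst-case value of δ for all parameters.

### D. Disk-shaped cells

As Δ grows, $\rho^*$ tends to $k$. The coverage pattern in Theorem 2 is not geometric, so one might hope for a better dependence on congestion in the plane. The next theorem rules this out. It uses the root-to-leaf paths of a tree, a set system that also appears in geometric lower bounds [12].

**Theorem 3.** *For every rational $\kappa>1$ and every $\varepsilon>0$, there is an instance with congestion κ and gap at least $\kappa-\varepsilon$ in which all BSs have the same capacity, $R_n=S=\lceil\kappa\rceil$, and every cell is a unit disk.*

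*Proof.* Choose integers $1\le w_1,\dots,w_S\le C$ with $\sum_jw_j=\kappa C$. Take a complete $M$-ary tree with levels $1,\dots,S$, so that level $j$ has $M^{j-1}$ nodes. Each node of level $j$ holds $w_j$ users, who request service $j$. Each leaf also holds a BS of capacity $C$, which covers exactly the users on its path to the root. The congestion is κ.

To realize this with disks, put the BSs in leaf order on a circle of radius $1/2$ centered at the origin. The BSs that must cover a given user are exactly those on some closed arc, of half-angle $\alpha\in[0,\pi)$. Put the user on the ray through the midpoint of this arc, at the distance $r>0$ from the origin for which $r^2-r\cos\alpha+\frac14=1$. A BS at angle $\theta\in[0,\pi]$ from the ray is at squared distance $r^2-r\cos\theta+\frac14$ from the user. This is at most 1 exactly when $\theta\le\alpha$.

Let $F$ be submodular and satisfy (3), and put $E_n^j=\{n\}\times[j]$. Fix a level $j$ and let $Y=\mathcal N\times[j-1]$. Let $X$ contain one leaf from the subtree of each node of level $j$. Then

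$$\sum_{n\in X}\big(F(E_n^j)-F(E_n^{j-1})\big)\ \ge\ F\big(Y\cup(X\times\{j\})\big)-F(Y)\ \ge\ M^{j-1}\Big(w_j-\frac{\rho C}{M-1}\Big).$$

The first inequality is submodularity, since $E_n^{j-1}\subseteq Y$. For the second, $X\times\{j\}$ serves all $w_jM^{j-1}$ users of level $j$, while $Y$ can serve only the at most $CM^{j-1}/(M-1)$ users of earlier levels.

The leaves can be partitioned into such sets $X$. Hence the average of $F(E_n^j)-F(E_n^{j-1})$ over all leaves is at least $w_j-\rho C/(M-1)$. Summing over $j$ and using $F(E_n^S)\le\rho C$, we obtain

$$\rho\ge\kappa-\frac{\rho S}{M-1}.$$

The claim follows for large $M$. ∎

Every instance has gap at most κ by Theorem 1. By (4), a bound that depends only on congestion can thus be lowered from $1-1/\kappa$ to $(\kappa-1)/(\kappa+1)$, and no further.

## IV. Greedy Algorithm

Theorem 2 shows that, outside the three special cases, no better worst-case value of δ removes the factor $1/K$ from (1). In this section we remove it by analyzing the routings directly.

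**Algorithm 1: Greedy**

1. Set $E_0=\emptyset$.
2. For $t=1,\dots,K$, consider the elements outside $E_{t-1}$ whose addition keeps the placement feasible. Add one, $(n_t,s_t)$, that increases $f$ the most, and call the result $E_t$.
3. Output $E_K$ with an optimal routing.

This is the algorithm to which (1) refers. It differs from the simulation baseline of the same name in [1], which ignores computation and bandwidth. We write $\gamma_t=f(E_t)-f(E_{t-1})$ for the *gain* of step $t$.

The next lemma holds for any sequence of additions, greedy or not.

**Lemma 3.** *There are optimal routings for $E_0,\dots,E_K$, with served sets $A^t$ and BS loads $\ell_n^t$, that have the following properties. Here $v_{ns}$ is the number of users outside $A^K$ that are covered by $n$ and request $s$.*

*(i) $A^{t-1}\subseteq A^t$ and $\ell_n^{t-1}\le\ell_n^t$ for all $n$ and $t$.*

*(ii) If $n=n_t$ and $\ell_n^t<C_n$, then $\gamma_t=\ell_n^t-\ell_n^{t-1}$.*

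*(iii) If $(n,s)\in E_K$, then $\min\{v_{ns},C_n-\ell_n^K\}=0$.*

*(iv) If $(n,s)\notin E_K$, then for every $t$, adding $(n,s)$ to $E_{t-1}$ gains at least $\min\{v_{ns},C_n-\ell_n^{t-1}\}$.*

*Proof.* We choose the routings in order. An augmenting path neither drops a served user nor lowers a load, so some optimal routing for $E_t$ satisfies (i). Among these routings, choose one that maximizes the load of $n=n_t$.

To prove (ii), suppose that $\ell_n^t<C_n$ and that $\ell_m^t>\ell_m^{t-1}$ for some $m\ne n$. Direct each link used only by the new routing from its user to its BS. Direct each link used only by the old routing the opposite way. By (i), out-degree exceeds in-degree only at users in $A^t\setminus A^{t-1}$. At $m$, in-degree exceeds out-degree. Hence there is a simple directed path from one of those users to $m$.

This is an augmenting path for the old routing, which was optimal for $E_{t-1}$. It must therefore use a newly opened link, and so it visits $n$. In the new routing, return the users between $n$ and $m$ on this path to their old BSs. This moves one unit of load from $m$ to $n$ and preserves both (i) and optimality, contradicting our choice. So only the load of $n$ increases, which proves (ii).

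If (iii) failed, the final routing could serve one more user at $n$. For (iv), the $v_{ns}$ users are also unserved at time $t-1$, by (i). They can be assigned to $n$ until it is full. ∎

The linear relaxation of JSPRR has variables $x_{ns}\in[0,1]$, and $y_{nu}\ge0$ for $n\in\mathcal N_u$. In terms of served requests, it maximizes $\sum_{n,u}y_{nu}$ subject to

$$\sum_ny_{nu}\le1,\qquad y_{nu}\le x_{ns_u},\qquad\sum_sx_{ns}\le R_n,\qquad\sum_uy_{nu}\le C_n.$$

Its value LP is at least $f(E)$ for every feasible $E$.

**Theorem 4.** *On every homogeneous instance, Greedy satisfies $f(E_K)\ge\mathrm{LP}/2$. The constant 1/2 cannot be increased for any tie-breaking rule, even if LP is replaced by the integer optimum.*

*Proof.* Let $(x,y)$ be an optimal fractional solution. We claim that for every BS $n$,

$$\sum_{u\notin A^K}y_{nu}\le\ell_n^K.\tag{6}$$

If $\ell_n^K=C_n$, this follows from the capacity constraint. So assume $\ell_n^K<C_n$, and consider one of the $R_n$ steps $t$ with $n_t=n$. By (i) and (ii),

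$$\gamma_t=\ell_n^t-\ell_n^{t-1}<C_n-\ell_n^{t-1}.\tag{7}$$

If $(n,s)\notin E_K$, this element was available at step $t$. Then (iv) and the greedy choice give $\gamma_t\ge\min\{v_{ns},C_n-\ell_n^{t-1}\}$, and (7) forces $v_{ns}\le\gamma_t$. If $(n,s)\in E_K$, then $v_{ns}=0$ by (iii). Consequently,

$$\sum_{u\notin A^K}y_{nu}\le\sum_sx_{ns}v_{ns}\le R_n\max_sv_{ns}\le\sum_{t:\,n_t=n}\gamma_t\le\ell_n^K,$$

where the last inequality uses (7) and (i). This proves (6). Each user in $A^K$ contributes at most 1 to LP, so

$$\mathrm{LP}\le|A^K|+\sum_n\ell_n^K=2f(E_K).$$

Tightness follows from the standard example for matroid constraints [2]. Take two uncongested BSs with one storage slot each. Service 1 is requested by $M$ users covered by both BSs and by one user covered only by BS 1. Service 2 is requested by $M$ users covered only by BS 1. Greedy must first put service 1 at BS 1, and it ends with value $M+1$. Putting service 2 at BS 1 and service 1 at BS 2 gives $2M$. ∎

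With known demand, then, the worst case of Greedy already occurs without congestion, however far $f$ may be from submodular.

## V. Extension and Practical Cases

### A. Handling uncertain demand

Placements are costly to change, while routing can follow the demand. We therefore consider finitely many *profiles* ω with weights $p_\omega>0$. A profile lists the users present, their requests and the BSs that cover them. Requirements remain homogeneous.

One placement is used in all profiles, and the routing is optimized separately in each. Greedy is now run on

$$\bar f(E)=\sum_\omega p_\omega f_\omega(E).$$

The weights may be probabilities or the lengths of time periods. Scaling them affects neither Greedy nor its ratio, so we do not normalize them.

**Theorem 5.** *For every set of profiles, Greedy satisfies $\bar f(E_K)\ge\bar f(O)/3$ for every feasible placement $O$.*

*Proof.* Apply Lemma 3 in each profile to the sequence chosen by Greedy. Denote the final served set, the final loads and the counts of unserved users by $A_\omega$, $\ell_{n\omega}$ and $v_{ns\omega}$.

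Let $g_n$ be the smallest gain in $\bar f$ among the $R_n$ steps taken at BS $n$. Then $\sum_nR_ng_n\le\bar f(E_K)$. For every service $s$,

$$\sum_\omega p_\omega\min\{v_{ns\omega},C_n-\ell_{n\omega}\}\le g_n.\tag{8}$$

Indeed, if $(n,s)\in E_K$, the left side is zero by (iii). Otherwise $(n,s)$ was available at every step taken at $n$, and (8) follows from (i) and (iv).

Fix an optimal routing for $O$ in each profile. Let $o_{n\omega}$ be the number of users outside $A_\omega$ that it assigns to $n$. Then

$$o_{n\omega}\le\ell_{n\omega}+\sum_{s:(n,s)\in O}\min\{v_{ns\omega},C_n-\ell_{n\omega}\}.$$

To see this, note that the right side is at least $C_n$ if some minimum equals $C_n-\ell_{n\omega}$. Otherwise it is at least $\sum_{s:(n,s)\in O}v_{ns\omega}$. Both quantities bound $o_{n\omega}$.

Summing over BSs and profiles and using (8), we get

$$\bar f(O)\le\sum_\omega p_\omega|A_\omega|+\sum_\omega p_\omega\sum_n\ell_{n\omega}+\sum_nR_ng_n\le3\bar f(E_K).\qquad∎$$

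### B. Constructing a tight instance

The extra loss in Theorem 5 is real. In the following instance, one user is handed along a chain of BSs. While it occupies a BS, it hides about half of the value of that BS's best services. Greedy frees the BS in only a few profiles at a time, and immediately fills the freed capacity with requests that another BS could have served.

**Theorem 6.** *For every $\varepsilon>0$, there is a set of profiles on which Greedy attains at most $1/3+\varepsilon$ times the optimum, however ties are broken. All BSs have $C_n=1$ and cover at most three users in each profile.*

*Proof.* We can give any element $(n,s)$ a *bonus* $b$ by adding a profile of weight $b$ with a single user, who requests $s$ and is covered only by $n$. This adds $b$ to $\bar f(E)$ exactly when $(n,s)\in E$.

*The instance.* Fix an integer $h\ge2$, and let $m_i=2^ih^2$ for $0\le i\le h$. There are *chain BSs* $1,\dots,h+1$ and *side BSs* $1',\dots,h'$, all of capacity 1. For $i\le h$, BS $i$ has storage $h+m_i$ and BS $i'$ has storage $m_i$. BS $h+1$ has storage $h$.

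There are $hm_h$ *main profiles*, of equal weight and of total weight 1. They form $h$ *blocks* of $m_h$ profiles each. For each $i\in[h]$, we partition the main profiles in two further ways:

- into $m_i$ *pieces* of weight $1/m_i$, each contained in one block;
- into $m_i$ *stripes* of weight $1/m_i$, each having weight $1/(hm_i)$ in every block.

Both partitions exist because $h$ divides $m_i$ and $m_i$ divides $m_h$. Every main profile has the following users.

- User $z$ is covered by all chain BSs. It requests service $Z_\beta$, where β is the block of the profile.
- For $i\in[h]$, user $a_i$ is covered by BSs $i$ and $i'$. It requests service $P_{ij}$, where $j$ is the piece of the profile in the $i$th partition into pieces.
- For $i\in[h]$, user $b_i$ is covered only by BS $i$. It requests service $Q_{ij}$, where $j$ is the stripe of the profile in the $i$th partition into stripes.

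Finally, $(i,Z_\beta)$ has bonus $1/m_{i-1}$ for $1\le i\le h+1$, and $(i,Q_{ij})$ has bonus $(1-1/h)/m_i$.

Storing all $Q_{ij}$ at BS $i$ and all $P_{ij}$ at BS $i'$ is feasible. It serves $2h$ users in every main profile and collects bonuses of total $h(1-1/h)$. So the optimum is at least $3h-1$.

*The run.* We claim that the following is a valid run of Greedy.

- In phase 0, BS 1 stores $Z_1,\dots,Z_h$.
- In phase $i$, for $i=1,\dots,h$, the blocks are processed in order. For block β, BS $i+1$ first stores $Z_\beta$. Then BS $i$ stores all services $P_{ij}$ whose pieces lie in that block.
- At the end, the side BSs are filled arbitrarily.

Throughout the run, every user with an open link can be served simultaneously. In phase $i$, the users $a_1,\dots,a_{i-1}$ are served by BSs $1,\dots,i-1$. User $z$ stays at BS $i$ until the link from $a_i$ to BS $i$ opens. At that point $z$ moves to BS $i+1$, which already stores its service. It follows that the gain of any element is at most its bonus plus the weight of the main profiles in which it opens some user's first link.

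Each step of phase 0 gains $1/h+1/m_0$, and no element can gain more. Each step of phase $i\ge1$ gains exactly $1/m_i$. During that phase, BSs $1,\dots,i-1$ are full and BS $i$ already stores every $Z_\beta$. We check the remaining candidates.

1. An element $(r,Z_\beta)$ with $r>i$ gains only its bonus, which is $1/m_{r-1}\le1/m_i$.
2. Service $P_{rj}$ gains nothing at any BS if $r<i$. It gains at most $1/m_r\le1/m_i$ if $r\ge i$.
3. An element $(r,Q_{rj})$ with $r>i$ gains at most $2/m_r\le1/m_i$.
4. Consider $(i,Q_{ij})$. In a block not yet started in this phase, $i$ users are served and only BSs $1,\dots,i$ have open links. In a finished block, $i+1$ users are served and only BSs $1,\dots,i+1$ have open links. In both cases a new link to BS $i$ gains nothing. Only the block in progress can contribute, so the gain is at most
$$\frac1{hm_i}+\frac{1-1/h}{m_i}=\frac1{m_i}.$$

All other candidates open no link. Hence every step of phase $i$ is a greedy choice. After phase $h$, all chain BSs are full and every remaining candidate has gain zero. This proves the claim.

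The run serves $h+1$ users in every main profile. Its bonuses total $h\sum_{i=0}^h1/m_i<2/h\le1$. Its ratio is therefore less than

$$\frac{h+2}{3h-1},$$

which tends to 1/3.

*Ties.* Give the $t$th element of the run an additional bonus $\eta(K+1-t)$. For small enough $\eta>0$, every strict comparison of gains is preserved, and the $t$th element is the unique best choice at step $t$. The effect on the ratio vanishes as $\eta\to0$. ∎

### C. Unequal computation requirements

Theorem 5 also covers one heterogeneous case with known demand. Suppose that services have unit storage sizes but arbitrary positive integer computation requirements $c_s$, and that bandwidth is ample. Suppose also that requests may be split and partly served, with the objective counting the served fractions.

**Corollary 1.** *In this setting, Greedy with optimal routing attains at least 1/3 of the optimum.*

*Proof.* Let $c^{(1)}<\dots<c^{(J)}$ be the distinct requirements, and put $1/c^{(J+1)}=0$. Replace each user $u$ by $c_{s_u}$ unit users, each worth $1/c_{s_u}$. Let profile $j$ contain the unit users whose service has requirement at most $c^{(j)}$, and give it weight $1/c^{(j)}-1/c^{(j+1)}$.

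The value of a routing is the weighted sum of the amounts it serves from these profiles. By the integrality of maximum flows, this is at most $\bar f(E)$. Conversely, introduce the unit users in increasing order of requirement, and augment to optimality after each class. Served users stay served, so the final routing is optimal in all profiles at once. The objective thus equals $\bar f$, and Theorem 5 applies. ∎

We do not claim that 1/3 is tight in this setting.

## VI. Numerical Comparison

The table evaluates the bounds for nine BSs with eight storage slots each ($K=72$), overlap $\Delta=4$ and known demand.

| Congestion κ | δ from [1] | Optimal $\delta^*$ | Formula (1) with δ from [1] | Formula (1) with $\delta^*$ | Theorem 4 |
|---|---|---|---|---|---|
| 1.5 | 1/3 | 3/17 | 0.0068 | 0.021 | 0.5 |
| 2 | 1/2 | 3/11 | 0.0023 | 0.010 | 0.5 |
| 4 | 3/4 | 3/7 | 0.00033 | 0.0036 | 0.5 |

The best submodular substitute nearly halves δ in these cases. Most of the improvement in the greedy guarantee, however, comes from the direct analysis.

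## VII. Conclusion

For homogeneous JSPRR, we determined the exact worst-case distance of the objective from submodularity in terms of congestion, overlap and storage. We also found the exact ratio of Greedy, which is 1/2 for known demand and 1/3 for random demand. Two questions remain open. One is the exact gap for disk-shaped cells when both congestion and overlap are bounded. The other is whether Greedy keeps a constant ratio, with unit storage sizes and splittable requests, when services differ in both computation and bandwidth requirements.
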